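# A Tight Dimension Barrier for Gradient-based Bi-level Optimization without Lower-Level Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based methods for Bi-Level Optimization (BLO) are attractive because their number of outer iterations need not grow with the number $n$ of Upper-Level (UL) variables. The Bi-level Descent Aggregation (BDA) framework of Liu et al. admits a merely convex Lower-Level (LL) objective and a general inner module, but its stationarity guarantee assumes LL strong convexity. We determine the price of dropping this assumption. Suppose the LL objective is convex with growth of order $p>2$, the UL value function is smooth and strongly convex, and all inner computation is free. With $\theta=1/(p-1)$, we prove that randomized algorithms need
$$\widetilde\Theta\big(\min\{n,\ n^{1-\theta}\epsilon^{2\theta-4}\}\big)$$
outer iterations to find an $\epsilon$-stationary point. The lower bound holds with a single LL variable and covers unrolled, implicit and penalty methods alike. The upper bound is attained by averaging gradients of an aggregated objective along an adaptively steered random walk.

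## 1 Introduction

In its optimistic form, BLO is the problem
$$\min_{x\in\mathbb R^n}\varphi(x),\qquad \varphi(x):=\min_{y\in\mathcal S(x)}F(x,y),\qquad \mathcal S(x):=\arg\min_{y\in\mathbb R^m}f(x,y), \tag{1}$$
where $F$ and $f$ are the UL and LL objectives. In hyper-parameter optimization and meta-learning, $n$ is often very large. Finite differences of $\varphi$ then cost about $n$ inner solves per gradient, whereas a gradient-based method aims to obtain $\nabla\varphi(x)$ from one.

Liu, Mu, Yuan, Zeng and Zhang [1] proposed BDA to carry this approach to LL problems that are only convex. With the step sizes absorbed into $\alpha_k$ and $\beta_k$, it runs
$$y_{k+1}=\mathrm{Proj}_{\mathcal Y}\big(y_k-\alpha_k\nabla_yF(x,y_k)-\beta_k\nabla_yf(x,y_k)\big) \tag{2}$$
and applies gradient descent to $\varphi_K(x)=F(x,y_K(x))$. They show that minimizers of $\varphi_K$ approach minimizers of $\varphi$ for any inner module with two objective convergence properties. However, their results on $\nabla\varphi_K$ [1, Proposition 1 and Theorem 7] require $f(x,\cdot)$ to be strongly convex. This leaves open whether a better inner module, or a longer inner loop, could remove that requirement.

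We answer this question by granting the algorithm every inner module at once. One *outer query* at $x$ reveals $F$, $f$ and their $x$-gradients at $(x,y)$ for all $y$. Under LL strong convexity, such a query determines $\nabla\varphi(x)$, so $O(\log(1/\epsilon))$ queries minimize a smooth strongly convex $\varphi$. Under growth of any order $p>2$, we show that the optimal number of queries is, up to logarithmic factors,
$$\bar N(n,\epsilon):=\min\{n,\ n^{1-\theta}\epsilon^{2\theta-4}\},\qquad \theta:=\frac1{p-1}. \tag{3}$$
For quartic growth, for example, this is $\min\{n,n^{2/3}\epsilon^{-10/3}\}$. Our contributions are as follows.

- We prove the lower bound in Eq. (3) for all randomized algorithms (Theorem 2). It is polynomial in $n$ at constant accuracy. For $\epsilon\le n^{-1/(4p-6)}$, it shows that finite differences are optimal up to logarithms.
- We show that a polynomial dependence on $n$ persists for every $p>2$ when $\nabla f$ is jointly Lipschitz. We also show that no inner module has hypergradients converging almost everywhere on the whole class (Corollary 1).
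- We give an algorithm that matches Eq. (3) in both $n$ and $\epsilon$ (Theorem 3). At constant accuracy, derivative information therefore saves a factor $n^{\theta}$ over finite differences, and no more, up to logarithms.

## 2 Stationarity in Gradient-based BLO: A Brief Review

For strongly convex LL objectives, unrolled and implicit hypergradients converge to $\nabla\varphi$ [1], [2]. Dimension-free rates extend to Polyak–Łojasiewicz (PL) conditions on the penalized objective [3], [4]. Wu et al. [5] treat uniform convexity of order $p$, under the additional assumption that $F$ and $\nabla_yf$ are smooth functions of the entrywise power $y^{p-1}$. Other methods use only values of $\varphi$ [6], and carry the dimension factors of derivative-free optimization [7].

Two negative results are closest to ours. Chen, Xu and Zhang [3] show that zero-respecting algorithms can stall on a strictly convex LL problem, and they propose the study of conditions beyond PL. Their instance has $n=1$ and an LL dimension larger than the iteration budget, so an exact inner solve removes the difficulty. Yang, Jiang and Yue [8] give a constrained example on which the penalty iteration reaches a non-stationary point despite exact inner solves. They then repair the iteration by random perturbation and bound its outer complexity for definable data.

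Failures at special points are also easy to produce for BDA. If $F=\frac12x^2+\frac12(y-1)^2$ and $f=\frac14y^4-x^3y$, then the unconstrained iteration has $\varphi_K'(0)=0$ for every $K$, while $\varphi'(0)=-1$. Our obstruction is of a different kind, because it survives both exact inner solves and randomization. Table 1 summarizes the comparison.

**Table 1.** Negative results on stationarity.

| Work | Algorithms covered | Exact inner solves | Conclusion |
|---|---|---|---|
| [3] | Zero-respecting | No | Stalls when $m$ exceeds the budget |
| [8] | Deterministic penalty iteration | Yes | Non-stationary limit |
| This work | All randomized algorithms | Yes | $\widetilde\Omega(\bar N)$ outer queries, which is tight |

## 3 Outer Complexity of BLO

Fix $p>2$ and $L\ge1$, and write $f^*(x)=\min_yf(x,y)$. Norms are Euclidean or operator norms.

**Assumption 1.** $F$ and $f$ are $C^2$ on $\mathbb R^n\times\mathbb R^m$ and convex in $y$. In addition:

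- (a) $\|\nabla^2F\|$, $\|\nabla_{yy}f\|$ and $\|\nabla_{xy}f\|$ are at most $L$ everywhere, and $\|\nabla F(0,0)\|\le L$.
- (b) $\mathcal S(x)$ is nonempty, and each $y\in\mathcal S(x)$ satisfies $\|y\|\le L$ and $\|\nabla_yF(x,y)\|\le L$. Whenever $\mathrm{dist}(y,\mathcal S(x))\le1$,
$$f(x,y)-f^*(x)\ge L^{-1}\mathrm{dist}(y,\mathcal S(x))^p .$$
- (c) $\varphi$ is $L$-smooth and $L^{-1}$-strongly convex, and $\|\nabla\varphi(0)\|\le L$.

An **outer query** at $x$ returns the four functions
$$F(x,\cdot),\qquad f(x,\cdot),\qquad \nabla_xF(x,\cdot),\qquad \nabla_xf(x,\cdot).$$
Let $N(n,\epsilon)$ be the least number of outer queries with which some randomized algorithm, on every instance of Assumption 1, returns $\hat x$ with $\|\nabla\varphi(\hat x)\|\le\epsilon$ with probability at least $2/3$. Algorithms may be arbitrary measurable adaptive procedures.

**Remark 1.** An outer query also determines the derivatives $\nabla_y$, $\nabla_{yy}$ and $\nabla_{xy}$ of both objectives at $(x,y)$, for every $y$. It thus determines $\varphi(x)$, the BDA hypergradient for every horizon and schedule, and the implicit and penalty estimates. Single-loop methods use a bounded number of outer queries per step. An oracle that supplies the LL solution was considered earlier in [9], for stochastic strongly convex LL problems.

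## 4 A General Lower Bound Recipe

We first reduce the lower bound to a question about approximations of a linear function. In Sections 4 and 5, $c$ and $C$ denote positive constants that depend only on $p$. We write $\mathbb B$ for the closed unit ball of $\mathbb R^n$ and put $d_j=2^{-j}$.

### 4.1 Two Essential Properties

A **ladder** consists of a vector $u$ with $\frac12\le\|u\|\le2$ and functions $\ell_0,\ell_1,\ldots\in C^2(\mathbb R^n)$ such that
$$|\ell_j(z)-\langle u,z\rangle|\le d_j\qquad(z\in\mathbb B).$$
With $G_j=\sup_{\mathbb B}\|\nabla\ell_j\|$ and $H_j=\sup_{\mathbb B}\|\nabla^2\ell_j\|$, define
$$\Gamma_1=\sum_{j\ge0}d_j^{p-2}G_j,\qquad \Gamma_2=\sum_{j\ge0}d_j^{p-2}(G_j^2+d_jH_j).$$
Since $G_j\le1+G_j^2$, we have $\Gamma_1\le C(1+\Gamma_2)$. A *ladder query* at $z\in\mathbb B$ returns $\ell_j(z)$ and $\nabla\ell_j(z)$ for all $j$.

Given $\sigma\in(0,1]$ and an integer $T$, we seek a random ladder with two properties.

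1. **Regularity property.** Almost surely, $\Gamma_2<\infty$ and $\sigma^{2p-3}\Gamma_1\le C$.
2. **Concealment property.** If a randomized algorithm makes $T$ ladder queries and returns $\hat z\in\mathbb B$, then $\Pr(\langle u,\hat z\rangle>0.4)\le\frac12$.

### 4.2 Towards Hard Bi-level Instances

Fix an even convex $h\in C^\infty(\mathbb R)$ with $h=0$ on $[-1,1]$ and $h'=1$ on $[2,\infty)$. Then $|h'|\le1$, $h''$ is bounded, and $|t|-2\le h(t)\le|t|$. We also use the soft projection $\pi(z)=z/\sqrt{1+\|z\|^2}$ from [10]. Direct differentiation gives $\|D\pi\|\le1$ and $\|D^2\pi\|\le6$.

**Theorem 1.** *Suppose a random ladder has both properties with $\sigma=1600\epsilon\le1$. Then $N(n,\epsilon)>T$ for all $L\ge L_0(p)$. The hard instances have $m=1$ and $\|\nabla^2f\|\le C(1+\Gamma_2)$.*

*Proof.* Put $\ell_j=0$ for $j<0$. The approximation bound still holds for these indices because $\|u\|\le2$. With $A=\sigma^2/100$, let
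$$\delta_j=Ad_j,\qquad \psi(x)=A\langle u,\pi(x/\sigma)\rangle,\qquad \psi_j(x)=A\ell_j(\pi(x/\sigma)),$$
so that $|\psi_j-\psi|\le\delta_j$. Define
$$F(x,y)=\tfrac12\|x\|^2+\tfrac12(y-1)^2,\qquad f(x,y)=\sum_{j\in\mathbb Z:\ \delta_j\le1}\delta_j^p\,h\Big(\frac{y-\psi_j(x)}{\delta_j}\Big). \tag{4}$$

*Smoothness.* Each summand is convex in $y$. Its $yy$, $xy$ and $xx$ derivatives are
$$\delta_j^{p-2}h'',\qquad -\delta_j^{p-2}h''\nabla\psi_j,\qquad \delta_j^{p-2}h''\nabla\psi_j\nabla\psi_j^\top-\delta_j^{p-1}h'\nabla^2\psi_j .$$
For $j\ge0$ we have $\|\nabla\psi_j\|\le\sigma G_j$ and $\|\nabla^2\psi_j\|\le H_j+6G_j$. Since $p>2$ and $\Gamma_2<\infty$, the series and its first two derivatives converge locally uniformly. Hence $f\in C^2$, and
$$|\nabla_{yy}f|\le C,\qquad \|\nabla_{xy}f\|\le C\sigma^{2p-3}\Gamma_1,\qquad \|\nabla^2f\|\le C(1+\Gamma_2).$$

*Growth.* All summands are nonnegative and vanish at $y=\psi(x)$. If $r=|y-\psi(x)|\in(0,1]$, choose $j$ with $r/8<\delta_j\le r/4$. Then $|y-\psi_j(x)|\ge3\delta_j$, so $f(x,y)\ge(r/8)^p$. Thus $\mathcal S(x)=\{\psi(x)\}$, and parts (a) and (b) of Assumption 1 hold.

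*Value function.* We have $\varphi=\frac12\|x\|^2+\frac12(1-\psi)^2$, and so
$$\nabla^2\varphi=I+\nabla\psi\nabla\psi^\top-(1-\psi)\nabla^2\psi .$$
Here $|\psi|\le0.02$, $\|\nabla\psi\|\le0.02$ and $\|\nabla^2\psi\|\le0.12$. Therefore $\frac12I\preceq\nabla^2\varphi\preceq2I$. Together with $\nabla\varphi(0)=-16\epsilon u$, this gives part (c).

*Reduction.* The function $\varphi$ is invariant under orthogonal maps fixing $u$, and it decreases from $0$ in the direction $u$. Its minimizer $x^*$ is therefore a positive multiple of $u$, and $\|x^*\|\ge\|\nabla\varphi(0)\|/2\ge4\epsilon$.

If $\|\nabla\varphi(\hat x)\|\le\epsilon$, then $\|\hat x-x^*\|\le2\epsilon\le\|x^*\|/2$. The angle between $\hat x$ and $u$ is then at most $30^\circ$, whence
$$\langle u,\hat x/\|\hat x\|\rangle\ge\sqrt3/4>0.4 .$$
By Eq. (4), an outer query at $x$ can be answered from one ladder query at $\pi(x/\sigma)$. So $N(n,\epsilon)\le T$ would contradict concealment. ∎

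## 5 Construction of a Hard Ladder

Let $n$ be sufficiently large in terms of $p$. Put
$$\gamma=(p-2)/4,\qquad b=\max\{1,6/\gamma\},\qquad J=\lceil b\log_2n\rceil+1 .$$
For an integer $M$ with $1600J\le M\le n/\log n$, put
$$B=\Big\lfloor\frac M{400}\Big\rfloor,\qquad T=\Big\lfloor\frac B{4J}\Big\rfloor,\qquad \Delta=32\sqrt{\frac{M\log n}{n}},\qquad w=M^{-8}. \tag{5}$$

Draw independent vectors $u_1,\ldots,u_M\sim\mathcal N(0,I/(nM))$. Let $u=\sum_iu_i$, and let $U$ be the matrix with columns $u_i$. An $n\times M$ standard Gaussian matrix has norm above $\sqrt n+\sqrt M+t$ with probability at most $e^{-t^2/2}$ [11]. Also, $n\|u\|^2$ is chi-squared with $n$ degrees of freedom. Hence the event
$$\mathcal E=\{\|U\|\le2/\sqrt M,\ \|u\|\ge\tfrac12\}$$
has probability at least $0.9$. On $\mathcal E$ we also have $\|u\|\le2$.

We use three kinds of approximation:

- At coarse scales, $\ell_j$ ignores every $u_i$ that is nearly orthogonal to the query. Such dead zones around random directions are a standard device [10], [12].
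- At middle scales, $\ell_j$ typically depends on only one $u_i$ near the query.
- At fine scales, independent noise masks the slope.

### 5.1 Regularity Property

All estimates in this subsection are on $\mathcal E$.

**Coarse scales: $d_j\ge\Delta$.** Let $\chi(t)=\mathrm{sign}(t)h(t)$ and $\tau_j=d_j/(2M)$, and set
$$\ell_j(z)=\sum_{i=1}^M\tau_j\,\chi(\langle u_i,z\rangle/\tau_j).$$
Since $|\chi(t)-t|\le2$, the approximation error is at most $2M\tau_j=d_j$. Moreover,
$$G_j\le\|U\|\sqrt M\le2,\qquad d_jH_j\le Cd_j\|U\|^2/\tau_j\le C. \tag{6}$$

**Middle scales: $n^{-b}\le d_j<\Delta$.** There are at most $J$ of these. Let $P(t)=10t^3-15t^4+6t^5$, write $\{t\}$ for the fractional part, and define the staircase
$$q(t)=\lfloor t\rfloor+P(\min\{1,\{t\}/w\}).$$
It is nondecreasing and $C^2$, with $|q(t)-t|\le1$ and $|q''|\le C/w^2$. Unless $\{t\}\in(0,w)$, the value $q(t)$ is an integer and $q'(t)=0$.

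On $[0,\frac12]$ the derivative $P'$ increases, so $P\le P'/2$ there. By symmetry,
$$q'(t)\ge(2/w)\,\mathrm{dist}(q(t),\mathbb Z). \tag{7}$$

Draw independent phases $\phi_{ij}$ uniformly from $[0,1)$, and let $a_j=d_j/(3M)$. We set $\ell_j(z)=Ms_j(z)$, where $s=s_j(z)$ solves
$$\sum_{i=1}^Mq\Big(\frac{\langle u_i,z\rangle-s}{a_j}+\phi_{ij}\Big)=\frac12. \tag{8}$$
The left side is continuous and nonincreasing in $s$, and its range is $\mathbb R$. At any solution, the distances of the summands to $\mathbb Z$ add up to at least $\frac12$. Writing $q_i'$ and $q_i''$ for the derivatives at the $i$-th argument, we get $\sum_iq_i'\ge1/w$ from Eq. (7).

The solution is therefore unique. By the implicit function theorem it is $C^2$ in $z$, with
$$\nabla s_j=\frac{\sum_iq_i'u_i}{\sum_iq_i'},\qquad \nabla^2s_j=\frac{\sum_iq_i''(u_i-\nabla s_j)(u_i-\nabla s_j)^\top}{a_j\sum_iq_i'}. \tag{9}$$
Since $|q(t+\phi_{ij})-t|\le2$, Eq. (8) gives
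$$|\ell_j(z)-\langle u,z\rangle|\le(2M+\tfrac12)a_j\le d_j .$$
Since $\|u_i\|\le2/\sqrt M$, Eq. (9) gives
$$G_j\le2\sqrt M,\qquad d_jH_j\le\frac{Cd_jM}{a_jw}\le CM^{10}. \tag{10}$$

**Fine scales: $d_j<n^{-b}$.** We use the classical cover of $\mathbb R^n$ by the open unit cubes $Q$ of the $n+1$ shifted grids $\mathbb Z^n+\frac l{n+1}\mathbf 1$, $0\le l\le n$. Each point lies in at most $n+1$ of these cubes.

Take a smooth $1$-periodic function $\beta:\mathbb R\to[0,1]$ with $|\beta'|\le Cn$ and $|\beta''|\le Cn^2$. Choose it to vanish within distance $\frac1{4(n+1)}$ of $\mathbb Z$ and to equal $1$ at distance at least $\frac1{2(n+1)}$. Put
$$\beta_l(z)=\prod_{i=1}^n\beta\big(z_i-\tfrac l{n+1}\big).$$
Each coordinate gives a factor below $1$ for at most one $l$, so $\sum_l\beta_l\ge1$. For $Q$ in grid $l$, let $\omega_Q=\mathbf 1_Q\,\beta_l/\sum_{l'}\beta_{l'}$. These functions form a smooth partition of unity. Each has compact support in its cube, and its first two derivatives have norm at most $Cn^5$.

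Let $a_j=d_j^{1+\gamma}$, and let $c_Q$ be the center of $Q$. Draw independent labels $v_{jQ}$ uniformly from the intervals of length $d_j$ centered at $\langle u,a_jc_Q\rangle$. Set
$$\ell_j(z)=\sum_Q\omega_Q(z/a_j)\,v_{jQ}.$$
Because $d_j^\gamma\le n^{-6}$, whenever $z/a_j\in Q$ we have
$$|\langle u,a_jc_Q\rangle-\langle u,z\rangle|\le\sqrt n\,a_j\le d_j/2. \tag{11}$$
Thus all labels that matter near $z$ are within $d_j$ of $\langle u,z\rangle$, and so is $\ell_j(z)$. Subtracting this number from the labels before differentiating gives
$$G_j\le Cn^6d_j^{-\gamma},\qquad d_jH_j\le Cn^6d_j^{-2\gamma}. \tag{12}$$

**Lemma 1.** *On $\mathcal E$, these functions form a ladder with*
$$\Gamma_1\le C(1+\Delta^{p-2}\sqrt M),\qquad \Gamma_2\le C(1+\Delta^{p-2}M^{10}).$$

*Proof.* For the coarse and middle scales, sum the geometric series given by Eqs. (6) and (10). Since $p-2=4\gamma$, Eq. (12) shows that the fine scales contribute at most
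$$Cn^{12}\sum_{d_j<n^{-b}}d_j^{2\gamma}\le C$$
to either sum. ∎

### 5.2 Concealment Property

A *reduced query* at $z$ returns $\langle u,z\rangle$, together with $\ell_j(z)$ and $\nabla\ell_j(z)$ for the coarse and middle scales. We first show that the fine scales add almost no information to this answer.

**Lemma 2.** *An algorithm making $T$ ladder queries can be simulated by a randomized algorithm making $T$ reduced queries. For any fixed phases and any $U$ satisfying $\mathcal E$, the two outputs can be coupled to agree with probability at least $1-Cn^{-3}$.*

*Proof.* Generate each label $v_{jQ}$ at the first query $z$ with $z/a_j\in Q$. The simulator does the same, but centers its interval at the known number $\langle u,z\rangle$, and it stores the label for later use.

By Eq. (11), the two laws of this label have total variation distance at most $\sqrt n\,d_j^\gamma$. Couple them optimally for as long as the two runs agree. Each query meets at most $n+1$ cubes per scale. The probability of any disagreement is therefore at most
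$$T(n+1)\sqrt n\sum_{d_j<n^{-b}}d_j^\gamma\le Cn^{-3}.\qquad∎$$

We call $u_i$, together with its phases, *block* $i$. At a point $z$, we say that block $i$ is:

- *large* if $|\langle u_i,z\rangle|>\Delta/(2M)$;
- *active* at a middle scale if its summand in Eq. (8) is not an integer;
- *exposed* if it is large or active at some middle scale.

The next lemma shows that unexposed blocks affect an answer only through $\langle u,z\rangle$ and a few bits.

**Lemma 3.** *Suppose $\mathcal I$ contains every block exposed at $z$. Then the reduced answer is determined by $z$, $\langle u,z\rangle$, the blocks in $\mathcal I$, and one integer hint per middle scale. Each hint lies in a fixed set of size at most $13M$.*

*Proof.* Blocks outside $\mathcal I$ contribute nothing to the coarse values or gradients.

At a middle scale, their summands in Eq. (8) have zero derivative and add up to an integer $\nu$. Given $\nu$, we recover $s_j(z)$ as the unique solution of $\sum_{i\in\mathcal I}q(\cdots)=\frac12-\nu$. Eq. (9) then gives its gradient.

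Finally, $|s_j(z)-\langle u,z\rangle/M|\le3a_j$. So $\nu$ is within $5M$ of
$$\nu_0=\frac1{a_j}\sum_{i\notin\mathcal I}\Big(\langle u_i,z\rangle-\frac{\langle u,z\rangle}M\Big)=\frac1{a_j}\sum_{i\in\mathcal I}\Big(\frac{\langle u,z\rangle}M-\langle u_i,z\rangle\Big).$$
The last expression uses only the given data, so we take $\nu-\lfloor\nu_0\rfloor$ as the hint. ∎

An adaptive algorithm could try to expose many blocks with one query. We rule this out by a union bound over all hints. The exact real numbers $\langle u,z\rangle$ cannot be enumerated in this way, and are handled by Gaussian conditioning.

**Lemma 4.** *If a deterministic algorithm makes $T$ reduced queries and returns $\hat z\in\mathbb B$, then*
$$\Pr(\mathcal E\text{ and }\langle u,\hat z\rangle>0.3)\le2M^{-B}.$$

*Proof.* Let $z_1,\ldots,z_T$ be the queries, and put $z_{T+1}=\hat z$.

**Step 1: Records.** List the exposed blocks in order of first exposure, using their indices to order those first exposed together. Truncate the list after $B$ entries. Write it as $i_1,\ldots,i_{\bar r}$, and let $k_r$ be the query at which $i_r$ is first exposed. Put $k_{\bar r+1}=k_B$ if $\bar r=B$, and $k_{\bar r+1}=T+1$ otherwise.

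The *record* of the run consists of this list, the times $k_r$, and the hints for all queries $k<k_{\bar r+1}$. The hints at query $k$ are taken with $\mathcal I=\{i_r:k_r\le k\}$, which contains all blocks exposed so far. The times are nondecreasing and $TJ\le B/4$. Hence the number of possible records is at most
$$(B+1)\,M^B\,2^{B+T}(13M)^{TJ}\le(16M^{5/4})^B\le M^{2B}. \tag{13}$$

For a fixed record, define its *replay* by running the algorithm with answers computed as in Lemma 3. The replay uses the true numbers $\langle u,z_k\rangle$ and the true listed blocks, but it takes the times and hints from the record. We use fixed defaults wherever a computation is undefined.

The replay defines points $z_k\in\mathbb B$, $k\le k_{\bar r+1}$, for every realization of the blocks. They agree with the actual points whenever the fixed record is the actual one.

**Step 2: Estimates for one replay.** Fix a record and relabel the blocks so that $i_r=r$. Then $z_{k_r}$ depends only on blocks $1,\ldots,r-1$ and on the numbers $\langle u,z_k\rangle$ with $k<k_r$. Put
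$$W_r=\sum_{i\ge r}u_i,\qquad \tilde u_r=u_r-\frac{W_r}{M-r+1},\qquad \Lambda=16B\log M .$$

We use the following tail bound. Let $X$ be a sum of squares of at most $B$ variables, each of which is centered Gaussian with variance at most $1$ given its predecessors. Then $\mathbb Ee^{X/4}\le2^{B/2}$, and so
$$\Pr(X>\Lambda)\le2^{B/2}M^{-4B}. \tag{14}$$

*(i) Tail sums.* Fix $r\le\bar r+1$, and condition on the phases and on $u_1,\ldots,u_{r-1}$. Until it produces $z_{k_r}$, the replay makes adaptive linear measurements of $W_r\sim\mathcal N(0,vI)$, where $v\le1/n$.

Apply Gram–Schmidt to $z_1,\ldots,z_{k_r}$. Each new direction is determined by the earlier coordinates of $W_r$, so the new coordinate is conditionally $\mathcal N(0,v)$. There are at most $T+1\le B$ coordinates, and their squares add up to at least $\langle W_r,z_{k_r}\rangle^2$. Thus the bound in Eq. (14) holds for $n\langle W_r,z_{k_r}\rangle^2$.

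*(ii) Centered blocks.* The vector $\tilde u_r$ is centered Gaussian with covariance at most $I/(nM)$. It is independent of the collection formed by $W_r$, $u_1,\ldots,u_{r-1}$ and the phases. This collection determines $z_{k_1},\ldots,z_{k_r}$ and $\tilde u_1,\ldots,\tilde u_{r-1}$. Thus Eq. (14) applies to $nM\sum_{r\le\bar r}\langle\tilde u_r,z_{k_r}\rangle^2$.

Combining (i) and (ii), with probability at least $1-(B+2)2^{B/2}M^{-4B}\ge1-M^{-3B}$ we have
$$\max_{r\le\bar r+1}\langle W_r,z_{k_r}\rangle^2\le\frac\Lambda n,\qquad \sum_{r\le\bar r}\langle\tilde u_r,z_{k_r}\rangle^2\le\frac\Lambda{nM}. \tag{15}$$

*(iii) Ties.* Call $r\le\bar r$ *tied* if, for some $r'<r$ and some middle scale $j$, the number
$$\langle u_r-u_{r'},z_{k_r}\rangle/a_j+\phi_{rj}-\phi_{r'j}$$
is within $w$ of an integer. Condition on $U$ and the phases of blocks $1,\ldots,r-1$. This fixes $z_{k_r}$ and all earlier ties, while the phases of block $r$ remain uniform. So $r$ is tied with conditional probability at most $2JMw$. Since $8J\le M$, it follows that
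$$\Pr(\text{at least }B/2\text{ blocks are tied})\le2^B(2JMw)^{B/2}\le M^{-3B}. \tag{16}$$

**Step 3: The actual run.** By Eq. (13), with probability at least $1-2M^{-B}$ every replay satisfies Eq. (15) and has fewer than $B/2$ tied blocks. In particular, this holds for the actual run. Since $M-r+1\ge M/2$ and $8B\le M$,
$$\sum_{r\le\bar r}\langle u_r,z_{k_r}\rangle^2\le\frac{2\Lambda}{nM}+\frac{8B\Lambda}{nM^2}\le\frac{3\Lambda}{nM}.$$
A large block contributes more than $\Delta^2/(4M^2)=256\log n/(nM)$ to this sum. Hence fewer than $B/4$ listed blocks are large at their first exposure.

Every other listed block is active at its first exposure. For each pair consisting of a query and a middle scale, set aside the earliest listed block active for that pair. This removes at most $TJ\le B/4$ blocks. Each remaining block is active together with an earlier one. Both arguments of $q$ then lie in $(0,w)+\mathbb Z$, so the block is tied.

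We conclude that $\bar r<B/4+B/4+B/2=B$, and hence $z_{k_{\bar r+1}}=\hat z$. On $\mathcal E$, Eq. (15) and $M\log n\le n$ now give
$$\langle u,\hat z\rangle\le\Big\|\sum_{r\le\bar r}u_r\Big\|+|\langle W_{\bar r+1},\hat z\rangle|\le2\sqrt{\frac BM}+4\sqrt{\frac{B\log M}n}\le0.3.\qquad∎$$

### 5.3 Lower Bounds for BLO

We can now apply the recipe of Section 4.

**Theorem 2.** *For each $p>2$ there are $L_0,n_0,c>0$ such that the following hold for $L\ge L_0$, $n\ge n_0$ and $0<\epsilon\le1/1600$.*

1. *$N(n,\epsilon)\ge c\,\bar N(n,\epsilon)/\log^2n$.*
2. *On the subclass with $\|\nabla^2f\|\le L$, at least $c\,n^{(p-2)/(p+18)}/\log^2n$ outer queries are needed.*

*Proof.* Condition the construction on $\mathcal E$. Lemma 4 extends to randomized algorithms by fixing their random seeds. With Lemma 2, it bounds the success probability of $T$ ladder queries by
$$(Cn^{-3}+2M^{-B})/0.9\le\tfrac12 .$$
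So concealment holds, with $T\ge cM/\log n$.

For part 1, let $\sigma=1600\epsilon$ and
$$M=\Big\lfloor\min\Big\{\frac n{\log n},\ \Big(\frac n{\log n}\Big)^{1-\theta}\sigma^{2\theta-4}\Big\}\Big\rfloor .$$
This is at least $1600J$ for large $n$. Moreover,
$$\sigma^{2p-3}\Delta^{p-2}\sqrt M=C\sigma^{2p-3}M^{(p-1)/2}\Big(\frac{\log n}n\Big)^{(p-2)/2}\le C .$$
Lemma 1 gives regularity, and Theorem 1 gives the claim.

For part 2, take $M=\lfloor(n/\log n)^{(p-2)/(p+18)}\rfloor$. Then $\Delta^{p-2}M^{10}\le C$, so $\Gamma_1,\Gamma_2\le C$. Theorem 1 applies again, now with $\|\nabla^2f\|\le C$. ∎

**Corollary 1.** *Let $L\ge L_0$ and $n\ge n_0$. Let $\hat g_K(x)$, $K\ge1$, be any measurable hypergradient estimates computed from one outer query at $x$. Then some instance of Assumption 1 with $\|\nabla^2f\|\le L$ has $\hat g_K(x)\not\to\nabla\varphi(x)$ on a set of positive measure.*

*Proof.* Suppose not, and consider the instances from part 2. One query at a uniformly random $x\in\epsilon\mathbb B$ almost surely determines $\nabla\varphi(x)=\lim_K\hat g_K(x)$. Since $\|\nabla\varphi(x)+16\epsilon u\|\le2\epsilon$, this gives the direction of $u$ to within $30^\circ$. That contradicts concealment. ∎

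## 6 Stationarity Analysis of a Matching Algorithm

We now show that Eq. (3) is attained. In this section $n\ge3$, and constants may also depend on $L$.

### 6.1 The Aggregated Value Function

Each step of Eq. (2) descends a multiple of an objective $f+\alpha F$. We work with the optimal value of that objective, which is the usual penalty approximation [4], [8]. For $d\in(0,1)$ and $\alpha=d^{p-1}/L^2$, let
$$V(x)=\min_y\Big\{F(x,y)+\frac{f(x,y)-f^*(x)}\alpha\Big\}. \tag{17}$$

**Lemma 5.** *$V$ is locally Lipschitz and $|V-\varphi|\le Ld$. For almost every $x$, one outer query determines $\nabla V(x)$, and $\|\nabla V(x)\|\le C(d^{2-p}+\|x\|)$.*

*Proof.* Let $\bar y$ be the projection of $y$ onto $\mathcal S(x)$, and let $r=\|y-\bar y\|$. Convexity and Assumption 1(b) bound the objective in Eq. (17) below by
$$\varphi(x)-Lr+Ld^{1-p}\min\{r^p,r\}.$$
This exceeds $\varphi(x)$ when $r>d$, while the value $\varphi(x)$ is attained on $\mathcal S(x)$. So minimizers exist and lie within $d$ of $\mathcal S(x)$, and $\varphi-Ld\le V\le\varphi$.

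Both $f^*$ and $\min_y(f+\alpha F)$ are thus minima over the fixed ball $\|y\|\le L+1$. They are locally Lipschitz, and hence differentiable almost everywhere. At a point of differentiability, the gradient of each equals the partial $x$-gradient at any minimizer. For a minimizer $y$ in Eq. (17), this gives
$$\nabla V(x)=\nabla_xF(x,y)+\alpha^{-1}\big(\nabla_xf(x,y)-\nabla_xf(x,\bar y)\big).$$
The two terms have norms at most $C(1+\|x\|)$ and $L^3d^{2-p}$, respectively. ∎

### 6.2 Steered Averaging

The gradient of $V$ need not be close to $\nabla\varphi$. One remedy is to average it over independent perturbations, as in [8]. At constant accuracy, the standard bias estimate then requires $d\lesssim n^{-1/2}$, and Lemma 5 leads to $n^{p-2}$ samples.

We instead control the bias only in the direction of the current estimation error. That direction is unknown, but its inner product with a given vector can be measured from two values of $\varphi$. Such measurements suffice to steer a random walk along it.

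Given a bound $R\ge\|\nabla\varphi(x)\|$ and a radius $\rho\in(0,1)$, set
$$d=(\rho/\sqrt n)^\theta,\qquad D=d^{2-p}=d\sqrt n/\rho,\qquad T=\lceil D^2\rho^{-2}\log n\rceil=\lceil n^{1-\theta}\rho^{2\theta-4}\log n\rceil,$$
$$s=\frac\rho{\sqrt{nT}},\qquad \lambda=\frac1{4R\sqrt{\log n}},\qquad \eta=\frac R{D\sqrt T},\qquad \mu=\frac1{\lambda LnT}.$$
Below, $\mathrm{clip}$ denotes projection onto $[-1,1]$.

> **Algorithm 1: Steered averaging at $x$**
>
> Set $g_1=0$ and $Z_0=0$. For $t=1,\ldots,T$:
>
> 1. Draw independent $\zeta_t,\zeta_t'\sim\mathcal N(0,I)$.
> 2. Compute $\kappa_t=\mathrm{clip}\Big(\lambda\Big[\frac{\varphi(x+\mu\zeta_t)-\varphi(x-\mu\zeta_t)}{2\mu}-\langle g_t,\zeta_t\rangle\Big]\Big)$.
> 3. Set $Z_t=Z_{t-1}\pm\zeta_t$, with respective probabilities $(1\pm\kappa_t)/2$.
> 4. Set $x_t=x+s\big(Z_{t-1}+\sqrt{T-t+1}\,\zeta_t'\big)$.
> 5. Set $g_{t+1}=\mathrm{Proj}_{R\mathbb B}\big(g_t+\eta(\nabla V(x_t)-g_t)\big)$.
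>
> Return $\bar g=\frac1T\sum_{t=1}^Tg_t$.

The algorithm uses $3T$ outer queries. Each $x_t$ has a density, so Lemma 5 applies to it almost surely. Write $g=\nabla\varphi(x)$, $e_t=g-g_t$ and $\xi=V-\varphi$. Note that $\|e_t\|\le2R$.

The next lemma bounds the accumulated bias. Its proof combines Lindeberg's replacement argument with Gaussian integration by parts.

**Lemma 6.** *If $T\le n$, then $\big|\frac1T\sum_{t=1}^T\mathbb E\langle e_t,\nabla\xi(x_t)\rangle\big|\le12LR\rho$.*

*Proof.* Let $\mathbb E_t$ denote expectation conditional on the steps before $t$. The finite difference in step 2 has error at most $L\mu\|\zeta_t\|^2/2$. After multiplication by $\lambda$, this bound has mean $1/(2T)$.

The variable $X=\lambda\langle e_t,\zeta_t\rangle$ is conditionally centered Gaussian, with standard deviation at most $1/(2\sqrt{\log n})$. Therefore
$$\mathbb E_t|X-\mathrm{clip}(X)|\le\mathbb E_t\big[|X|\mathbf 1_{|X|>1}\big]\le\tfrac12n^{-2}.$$
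Since $\mathrm{clip}$ is $1$-Lipschitz, these two estimates give
$$\mathbb E_t\big|\kappa_t-\lambda\langle e_t,\zeta_t\rangle\big|\le1/T. \tag{18}$$

With $\zeta$ standard Gaussian, define
$$\Phi_t(z)=\mathbb E\,\xi\big(x+s(z+\sqrt{T-t}\,\zeta)\big).$$
Then $|\Phi_t|\le Ld$ and $\mathbb E\Phi_t(z+\zeta)=\Phi_{t-1}(z)$.

Because $\kappa_t$ is an odd function of $\zeta_t$, the increment $Z_t-Z_{t-1}$ has conditional density $1+\kappa_t$ with respect to the standard Gaussian law. Consequently,
$$\mathbb E_t\Phi_t(Z_t)-\Phi_{t-1}(Z_{t-1})=\mathbb E_t\big[\kappa_t\,\Phi_t(Z_{t-1}+\zeta_t)\big].$$
By Eq. (18), the right side is within $Ld/T$ of
$$\lambda\,\mathbb E_t\big[\langle e_t,\zeta_t\rangle\Phi_t(Z_{t-1}+\zeta_t)\big]=\lambda s\,\mathbb E_t\langle e_t,\nabla\xi(x_t)\rangle .$$
This equality is Gaussian integration by parts. It is valid because $\xi$ is bounded and locally Lipschitz, and its gradient grows at most linearly.

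Taking expectations and summing over $t$ yields
$$\Big|\frac1T\sum_t\mathbb E\langle e_t,\nabla\xi(x_t)\rangle\Big|\le\frac{3Ld}{\lambda sT}=12LRD\sqrt{\frac{\log n}T}\le12LR\rho.\qquad∎$$

**Proposition 1.** *If $\|\nabla\varphi(x)\|\le R\le L$ and $T\le n$, then $\mathbb E\|\bar g-\nabla\varphi(x)\|^2\le CR\rho$.*

*Proof.* Each increment of $Z_t$ has second moment $n$. Its conditional mean $\mathbb E_t[\kappa_t\zeta_t]$ has norm at most $1$, because $|\kappa_t|\le1$. Splitting $Z_t$ into a martingale and a drift gives
$$(\mathbb E\|Z_t\|^2)^{1/2}\le\sqrt{nt}+t\le2\sqrt{nT}.$$
Hence $\mathbb E\|x_t-x\|^2\le5\rho^2$. Strong convexity gives $\|x\|\le2L^2$, so Lemma 5 yields $\mathbb E\|\nabla V(x_t)-g_t\|^2\le CD^2$.

Since $g\in R\mathbb B$ and the projection is nonexpansive,
$$\|e_{t+1}\|^2\le\|e_t\|^2-2\eta\langle e_t,\nabla V(x_t)-g_t\rangle+\eta^2\|\nabla V(x_t)-g_t\|^2 .$$
In the inner product, substitute
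$$\nabla V(x_t)-g_t=e_t+\nabla\xi(x_t)+(\nabla\varphi(x_t)-g).$$
Summing over $t$ and applying Lemma 6, we obtain
$$\frac1T\sum_t\mathbb E\|e_t\|^2\le\frac{R^2}{2\eta T}+C\eta D^2+12LR\rho+2\sqrt5\,LR\rho\le CR\rho .$$
Jensen's inequality completes the proof. ∎

**Theorem 3.** *For $n\ge3$ and $0<\epsilon\le1/1600$,*
$$N(n,\epsilon)\le C\,\bar N(n,\epsilon)\log n\,\log(1/\epsilon).$$

*Proof.* Put $\delta=1/(2L^2)$, $R_i=L(1-\delta)^i$ and $x^0=0$. While $R_i>\epsilon$, compute an estimate $\bar g^i$ of $\nabla\varphi(x^i)$ and set $x^{i+1}=x^i-\bar g^i/L$.

The map $x\mapsto x-\nabla\varphi(x)/L$ is $(1-2\delta)$-Lipschitz. Comparing two successive steps of this map shows that an exact gradient step multiplies the gradient norm by at most $1-2\delta$. So if $\|\nabla\varphi(x^i)\|\le R_i$ and $\|\bar g^i-\nabla\varphi(x^i)\|\le\delta R_i$, then $\|\nabla\varphi(x^{i+1})\|\le R_{i+1}$. There are $O(\log(1/\epsilon))$ steps.

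Let $\rho=c\epsilon$. If the resulting $T$ is at most $n$, obtain $\bar g^i$ from Algorithm 1 with $R=R_i$. By Proposition 1 and Markov's inequality, the probability that some estimate fails is at most
$$\sum_{i:\,R_i>\epsilon}\frac{C\rho}{\delta^2R_i}\le\frac{C\rho}{\delta^3\epsilon}.$$
This is at most $1/3$ for small $c$.

If $T>n$, use coordinate finite differences instead, which reach any accuracy with $n+1$ queries. In both cases, a step costs at most $C\bar N(n,\epsilon)\log n$ queries. ∎

## 7 Discussions

### 7.1 Comparison with the Theory in [1]

The instances in Eq. (4) satisfy the assumptions of [1, Theorem 6] on every compact UL domain. BDA therefore has both objective convergence properties on them, and global minimizers of $\varphi_K$ converge to the solution. The instances also satisfy every condition on $F$ and $f$ in [1, Theorem 7] except LL strong convexity.

Corollary 1 shows that no redesign of the inner module can add gradient convergence to those two properties on this class. Theorem 2 shows that no redesign of the outer loop can make the iteration count independent of $n$.

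The difficulty does not come from multiple LL solutions, since $\mathcal S(x)$ in Eq. (4) is a single point that depends smoothly on $x$. It comes from the flatness of $f$ near that point, which allows the approximate solution sets to move very differently from the solution itself.

### 7.2 Scope of the Results

The lower bounds apply to every larger problem class, including classes with nonconvex $\varphi$. They also apply to the usual gradient and Hessian-vector oracles, which an outer query simulates. Theorem 3 concerns outer queries only and makes no claim about the cost of the inner solves.

Assumption 1 bounds the second derivatives of $f$ that BDA uses. If $\nabla_{xx}f$ is bounded as well, our results place the exponent of $n$ at constant accuracy between $(p-2)/(p+18)$ and $(p-2)/(p-1)$. We have not optimized the number $18$, and the exact exponent for that subclass remains open. We claim no lower bound for definable data or under a uniform Lipschitz bound on the Hessians.

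## 8 Conclusions

This work determined, up to logarithmic factors, the outer complexity of BLO with a smooth strongly convex value function and a convex LL objective with growth of order $p>2$. The complexity is $\min\{n,n^{1-\theta}\epsilon^{2\theta-4}\}$, where $\theta=1/(p-1)$. Every such departure from LL strong convexity therefore forces a polynomial dependence on the UL dimension, whatever inner module is used. Steered averaging shows that this dependence is sublinear at constant accuracy for every finite $p$.
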